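# A lever rule for the attractors of an analog satisfiability solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ercsey-Ravasz and Toroczkai [1] associated with every $k$-SAT formula a continuous-time flow of spins and clause weights, designed so that its attractors correspond to the solution clusters. Here we give a short proof of their analytical result: the spins stay in the hypercube, every cluster attracts the nearby spins, no non-constant spin motion is periodic, and all fixed points of the full system have zero energy. The proof of attraction rests on one identity, by which the forces of a clause on its variables obey the law of the lever. It gives convergence along a path of finite length, from a larger domain than the original one. A stronger assertion made in [1], that no non-solution point can attract the spins while the weights diverge, is false. For every $k$-XORSAT formula in clause form with $k\geq3$, we prove that the centre of the hypercube attracts the spins from an open set of initial conditions.

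---

A $k$-SAT formula is a list of $M\geq1$ clauses in Boolean variables $x_1,\dots,x_N$. Each clause is the OR of $k$ literals on distinct variables, and a solution is an assignment that makes all clauses true. Two solutions belong to the same *cluster* if a sequence of single flips leads from one to the other through solutions.

The search for a solution can be posed as a continuous minimization [2], and Nagamatu and Yanaru [3] used growing clause weights to remove the equilibria that are not solutions. Ercsey-Ravasz and Toroczkai [1] introduced a flow of this kind with exponentially growing weights. They described its attractors analytically and studied its chaotic transients and running time numerically. Only the analytical part concerns us. The later accounts of this flow that we know [4–6] quote that part from [1]. Related results exist for other dynamics: basins and the absence of periodic orbits for a memcomputing flow [7], and basins for projected gradient descent on an unweighted multilinear energy [8].

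To define the flow, let $c_{mi}$ be $1$, $-1$ or $0$ according as $x_i$ is direct, negated or absent in clause $m$, and write $i\in m$ when $c_{mi}\ne0$. For spins $s\in\mathcal H_N=[-1,1]^N$ and weights $a\in(0,\infty)^M$, put

$$
\ell_{mi}=1-c_{mi}s_i,\qquad K_m=2^{-k}\prod_{i\in m}\ell_{mi},\qquad V=\sum_m a_mK_m^2 .
$$

Let $K_{mi}$ be $K_m$ with the factor $\ell_{mi}$ omitted, and call $f_{mi}=2a_mK_mK_{mi}$ the *force* of clause $m$ on the variable $i\in m$. The system of [1], on $\Omega=\mathcal H_N\times(0,\infty)^M$, is

$$
\dot s_i=-\frac{\partial V}{\partial s_i}=\sum_{m:\,i\in m}c_{mi}f_{mi},\qquad\qquad \dot a_m=a_mK_m. \tag{1}
$$

Let $Z\subset\mathcal H_N$ be the set on which all $K_m$ vanish. With $+1$ for TRUE and $-1$ for FALSE, the vertices of $\mathcal H_N$ lying in $Z$ are the solutions. For $z\in Z$, let $\mu(z)$ be the smallest positive number among the $1\pm z_i$. At a vertex, $\mu=2$.

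Here we prove the correspondence of [1] and its four accompanying properties, numbered as there. For every formula, *each cluster is the vertex set of exactly one connected component of $Z$, every component arises in this way, and the following hold.*

**(i)** Every trajectory exists for all $t\ge0$ and remains in $\Omega$.

**(ii)** Let $z\in Z$ and $\|s(0)-z\|_1<\mu(z)/k$, with arbitrary positive initial weights. Then $\|s(t)-z\|_1$ never increases, and $s(t)$ converges along a path of finite length to a point in the component of $z$. For a solution $z=s^*$, this covers every $s(0)$ in the orthant of $s^*$ with

$$
\|s(0)\|_2^2\ \geq\ N-1+\Big(\frac{k-1}{k+1}\Big)^2, \tag{2}
$$

which is the domain given in [1].

**(iii)** There are no limit cycles in the sense of [1]: if $s(t)$ is periodic from some time on, it is constant from that time on.

**(iv)** The fixed points of (1) are exactly the points with $V=0$, and no trajectory accumulates at any other point of $\Omega$. The spins alone can stand still outside $Z$ only exceptionally. Namely, for each $s(0)\notin Z$ and all $a(0)$ off a hyperplane, $s(t)$ is not constant on any time interval. If the spins do stand still outside $Z$, an arbitrarily small change of one weight sets them in motion.

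Thus each cluster spans an asymptotically stable set for the spins, and the limit points of the flow in $\Omega$ all lie over these sets. As in [1], attraction refers to the spins. The weights are not required to converge.

The reason for (ii) is the identity

$$
\ell_{mi}\,f_{mi}=2a_mK_m^2\qquad(i\in m), \tag{3}
$$

whose right side does not depend on $i$. It is a lever rule: within a clause, force times distance to the satisfying value is the same for all literals. Near a solution, a true literal has a short arm, so its force outweighs the at most $k-1$ opposing forces together, whatever the weight of the clause.

The argument in [1] instead differentiates $\|s\|_2^2$, derives a threshold for each possible number of true literals, and cuts off a corner of the cube with a sphere. It treats only neighbourhoods of vertices and leaves the final convergence step informal. From (3), one inequality gives both invariance and convergence, near every point of $Z$ (Supplementary sect. C). For (iii), one polynomial replaces an induction over growth rates and a separate treatment of ties (sect. D). For the last part of (iv), one non-zero coefficient replaces an analysis of blocks of equal constraints (sect. E).

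We do not prove one stronger reading of (iv), because it is false. Supplementary sect. E of [1] asserts that no point outside $Z$ is stable for the spins, and its sect. E.1 sketches why the spins should leave every region without solutions. But spins that have been set in motion need not go far, and they may return. Call a formula *balanced* if

$$
\sum_m c_{mi}=0\quad\text{for all }i,\qquad\qquad \sum_m c_{mi}c_{mj}=0\quad\text{for all }i\neq j, \tag{4}
$$

where variables occurring in no clause are discarded. Every $k$-XORSAT formula with $k\ge3$ is balanced when written in the usual clause form. In sect. E.1 we prove:

**(v)** For a balanced formula and any $\varepsilon>0$, the point $s=(0,\dots,0)$, $a=(1,\dots,1)$ has a neighbourhood in $\Omega$ from which all trajectories satisfy $\|s(t)\|_\infty\le\varepsilon\exp(-2^{-k-2}t)$ for all $t\ge0$.

A satisfiable example is

$$
(x_1\vee x_2\vee x_3)\wedge(x_1\vee\bar x_2\vee\bar x_3)\wedge(\bar x_1\vee x_2\vee\bar x_3)\wedge(\bar x_1\vee\bar x_2\vee x_3). \tag{5}
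$$

Even with the standard choice $a_m(0)=1$, its spins converge to a non-solution from a set of positive volume.

This trapping has been seen in simulations. Molnár et al. [5] reported it for over-constrained MaxSAT instances. Pershin and Nguyen [6] found it for satisfiable 3-regular 3-XORSAT instances and pointed out the conflict with global convergence. Statement (v) supplies a proof. It does not concern typical random 3-SAT formulae, nor solvers that stop as soon as the signs of the spins satisfy the formula.

### Methods

We use only existence, uniqueness, continuous dependence on initial data, and analyticity in time for solutions of polynomial differential equations.

Several ingredients come from [1] and are proved again below: the sign argument for confinement, the clause-by-clause comparison of true and false literals, the expansion (8), the linear condition on the weights at a resting point, and the dominance of the largest constraint. Deducing convergence from finite length is a standard device for gradient flows, going back to Łojasiewicz, although his inequality is not needed. The polynomial in sect. D is the usual annihilator of a sum of geometric sequences.

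## Supplementary Information

**A. Clusters and the components of $Z$.** We have $K_m(z)=0$ exactly when $z_i=c_{mi}$ for some $i\in m$. Only coordinates equal to $\pm1$ enter this condition, so together with any point, $Z$ contains the smallest closed face of $\mathcal H_N$ through that point. Hence $Z$ is a union of faces. Also, an edge between two solutions lies in $Z$, since each $K_m$ is affine along it.

The vertices of a face are linked by its edges, so a face contained in $Z$ has all its vertices in one cluster. The faces belonging to a given cluster have a compact, connected union. Faces that meet share a vertex, so the unions for different clusters are disjoint. They are therefore the components of $Z$.

**B. Confinement to the hypercube.** The weights $a_m(t)=a_m(0)\exp\int_0^tK_m$ stay positive. For any $s\in\mathbb R^N$,

$$
\dot s_i=\sum_{m:\,i\in m}2a_mK_{mi}^2\,(c_{mi}-s_i).
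$$

This is $\le0$ whenever $s_i\ge1$ and $\ge0$ whenever $s_i\le-1$, so $s$ cannot leave $\mathcal H_N$. There $f_{mi}\geq 0$ and $0\le K_m\le1$. Hence $a_m(0)\le a_m(t)\le a_m(0)e^t$, which excludes blow-up and proves (i).

**C. Attraction by the lever rule.** Fix $z\in Z$, and write $\mu=\mu(z)$ and $D=\|s-z\|_1$. Call a literal $(m,i)$ *true* if $z_i=c_{mi}$. Every clause has a true literal. Let $P$ be the sum of the forces $f_{mi}$ over all true literals, and $Q$ the sum over all other literals.

Choose $r$ with $D(0)<r<\mu/k$. While $D\le r$, true literals have $\ell_{mi}\le r$ and the others have $\ell_{mj}\ge\mu-r$. For one literal of each kind in the same clause, (3) gives $(\mu-r)f_{mj}\le rf_{mi}$. Summing,

$$
Q\le\theta P,\qquad\qquad \theta=\frac{(k-1)r}{\mu-r}<1. \tag{6}
$$

A true literal pushes $s_i$ towards $z_i$ and contributes $-f_{mi}$ to $\dot D$. Any other literal contributes at most $f_{mi}$. The locally Lipschitz function $D$ therefore satisfies, almost everywhere,

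$$
\dot D\le-P+Q\le-(1-\theta)P. \tag{7}
$$

So $D$ never increases and never reaches $r$. Thus (7) holds for all time, and $\int_0^\infty P\,dt\le D(0)/(1-\theta)$.

Since $\|\dot s\|_1\le P+Q\le2P$, the path has finite length and a limit $w$. By (3), applied to a true literal, $a_m(0)K_m^2\le P$. Hence $K_m^2$ is integrable and $K_m(w)=0$ for every $m$. The vanishing factor of $K_m(w)$ belongs to a true literal, because the other factors are at least $\mu-r$. It therefore vanishes on the whole segment from $z$ to $w$, and this segment lies in $Z$.

Finally, let $s$ in the orthant of $s^*$ satisfy (2), and put $\sigma=(k-1)/(k+1)$. Then $\sum_i(1-s_i^2)\le1-\sigma^2$. So every $|s_i|\ge\sigma$, and

$$
\|s-s^*\|_1=\sum_i\frac{1-s_i^2}{1+|s_i|}\le1-\sigma=\frac2{k+1}<\frac2k .
$$

This completes the proof of (ii).

**D. Periodic spins are constant.** Suppose $s(t+T)=s(t)$ for all $t\ge t_0$, where $T>0$. In each period, $a_m$ is multiplied by $q_m=\exp\int_{t_0}^{t_0+T}K_m\ge1$. If $q_m=1$, then $K_m$ vanishes throughout and the clause exerts no force. Writing $v_m=-a_m\nabla K_m^2$, we get for $t\geq t_0$

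$$
\dot s(t)=\dot s(t+nT)=\sum_{m:\,q_m>1}q_m^{\,n}\,v_m(t),\qquad n=0,1,2,\dots \tag{8}
$$

By linearity, $p(1)\,\dot s(t)=\sum_{m:\,q_m>1}p(q_m)v_m(t)$ for every polynomial $p$. Taking $p(X)=\prod_{m:\,q_m>1}(X-q_m)$, for which $p(1)\ne0$, gives $\dot s(t)=0$. This proves (iii).

**E. Fixed points and resting spins.** If $\dot a=0$, all $K_m$ vanish. If all $K_m$ vanish, so does the whole vector field. Hence the fixed points are the points with $V=0$.

The balls in (ii) cover a relatively open neighbourhood of $Z$ in $\mathcal H_N$. If the spins enter it, they converge to a point of $Z$. Otherwise they stay in a compact set disjoint from $Z$, where $\frac{d}{dt}\sum_m\ln a_m=\sum_mK_m$ has a positive lower bound. Then $\max_ma_m\to\infty$, and the trajectory has no accumulation point in $\Omega$.

Now let $s(0)\notin Z$, and choose $m$ with $K_m(s(0))>0$ and any $i\in m$. Then $\dot s_i(0)$ is a linear form in $a(0)$ in which $a_m(0)$ has the non-zero coefficient $2c_{mi}K_mK_{mi}$. It vanishes only on a hyperplane, and any change of $a_m(0)$ alone moves a point off that hyperplane. Off the hyperplane, $s(t)$ is a non-constant analytic function, so it is constant on no interval. This proves (iv).

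Although convergence of the spins to a point $\bar s\notin Z$ is possible, it has a necessary condition: *every variable occurring in the clauses that maximize $K_m(\bar s)$ occurs in those clauses with both signs.* Indeed, if $s(t)\to\bar s$, then $t^{-1}\ln a_m(t)\to K_m(\bar s)$. The forces of the maximizing clauses thus grow exponentially, at a higher rate than all other forces. If they all pushed some $s_i$ the same way, $\dot s_i$ would tend to $+\infty$ or $-\infty$, contrary to (i).

**E.1 Trapping at the centre for balanced formulae.** A parity check on $k$ variables is encoded by the $2^{k-1}$ clauses whose signs have a prescribed product. For $k\ge3$, any two of these signs take their four possible values equally often. So (4) holds for each check, and hence for every $k$-XORSAT formula. Formula (5) is a single check. Imposing it on all four triples of four variables gives a satisfiable example with $M/N=4$, so low density is not the cause of the trapping.

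To prove (v), let $d_i\geq1$ be the number of clauses containing $x_i$, write $\|\cdot\|$ for the maximum norm, and set

$$
\kappa=2^{-k},\qquad b_m=e^{-\kappa t}a_m,\qquad g_i=\frac1{d_i}\sum_mc_{mi}b_m,\qquad \lambda_i=2\kappa^2d_i\,e^{\kappa t}.
$$

Here $g_i$ measures the imbalance of the weights at variable $i$, and $\dot b_m=b_m(K_m-\kappa)$. With $c_m\cdot s=\sum_jc_{mj}s_j$, expanding the products gives

$$
K_m=\kappa\big(1-c_m\cdot s+O(\|s\|^2)\big),\qquad
K_mK_{mi}=\kappa^2\big(1-2c_m\cdot s+c_{mi}s_i+O(\|s\|^2)\big).
$$

Suppose $\|s\|\le\eta$ and all $|\ln b_m|\le\eta$, with $0<\eta\le1$. Insert these expansions into the equations for $\dot s_i$ and $\dot g_i$. In the terms linear in $s$, write $b_m=1+O(\eta)$ and use $\sum_mc_{mi}(c_m\cdot s)=d_is_i$, which follows from (4). The result is

$$
\dot s_i=\lambda_i\,(g_i-s_i+e_i),\qquad \dot g_i=-\kappa\,(s_i+e_i'),\qquad |e_i|,|e_i'|\le C\eta\|s\|, \tag{9}
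$$

where $C$ depends only on the formula. So the spins follow the imbalance, and in doing so they reduce it.

Fix $\eta$ with $C\eta\le1/12$, and $t_0\geq0$ with $\lambda_i(t_0)\ge8\kappa$ for all $i$. Put $\rho(t)=\delta e^{-\kappa t/4}$, where $0<\delta<\min\{2\varepsilon/3,\ \kappa\eta/(8k)\}$. Consider the inequalities

$$
|\ln b_m|<\eta,\qquad |g_i|<\rho,\qquad |s_i-g_i|<\rho/2\qquad\text{for all }m,i. \tag{10}
$$

By (4), $s\equiv0$, $b_m\equiv1$ is a trajectory, and on it $g\equiv0$. By continuous dependence, all trajectories starting close enough to it satisfy (10) on $[0,t_0]$ and have $|\ln b_m(t_0)|<\eta/2$.

Suppose that on one of these trajectories (10) first fails at a time $t_1>t_0$. Up to $t_1$ we have $\|s\|\le3\rho/2\le\eta$, so (9) holds with $|e_i|,|e_i'|\le\rho/8$. One of the inequalities in (10) becomes an equality at $t_1$, and we exclude each in turn.

- Since $K_{mi}\le1/2$ on $\mathcal H_N$, we have $|\frac d{dt}\ln b_m|=|K_m(s)-K_m(0)|\le k\|s\|/2\le k\rho$. Hence $|\ln b_m(t_1)|\le\eta/2+4k\delta/\kappa<\eta$.

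- If $|g_i|=\rho$ at $t_1$, then $s_i$ has the sign of $g_i$ and $|s_i|\ge\rho/2$. So $\frac d{dt}|g_i|\le-\frac38\kappa\rho<\dot\rho$, which is impossible at a first contact from below.

- If $|s_i-g_i|=\rho/2$ at $t_1$, then $\frac d{dt}|s_i-g_i|\le-\frac38\lambda_i\rho+\frac{13}8\kappa\rho\le-\frac{11}8\kappa\rho<\dot\rho/2$, which is impossible for the same reason.

Thus (10) holds for all $t\geq0$, and $\|s(t)\|\le3\rho(t)/2\le\varepsilon e^{-\kappa t/4}$. This proves (v).
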